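# Optimal Morozov regularization with a single learned regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven Morozov regularization minimizes a learned regularizer over all signals that fit the data up to the noise level $\delta$. The existing convergence theory does not say how its error compares with the best possible one, or whether the regularizer has to change with $\delta$. We answer both questions for arbitrary bounded linear operators and signal distributions with finite second moment. Let $r_*(\delta)$ be the least mean squared error of any reconstruction map under worst-case noise of norm at most $\delta$. For $0<\varepsilon\le1$ we construct one regularizer whose error is at most $C\varepsilon^{-1}\log(2/\varepsilon)\,r_*((1+\varepsilon)\delta)$ for all $\delta\le1$, and we prove that this factor is sharp. For $\varepsilon=0$ and concave $\varphi$, one regularizer can always achieve the error $O(\varphi(r_*(\delta)))$ if and only if $\int_0^1dt/\varphi(t)<\infty$. Noise-dependent regularizers lose only a constant factor and are therefore strictly more powerful. Finally, we train a single regularizer from $N$ signals and prove an oracle inequality with remainder of order $(\log N)/N$.

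## 1 Introduction

We study the recovery of a signal $x\in\mathbb X$ from an observation

$$y=\mathbf Ax+\eta,\qquad \|\eta\|\le\delta, \tag{1.1}$$

where $\mathbf A\colon\mathbb X\to\mathbb Y$ is bounded and linear and $\mathbb X,\mathbb Y$ are separable real Hilbert spaces. The operator need not be injective or have closed range. As in deterministic regularization theory, only a bound on the norm of the noise is known. As in learning, the signals of interest follow a Borel probability measure $\mu$. We assume only that $\int\|x\|^2d\mu<\infty$.

The error, the risk and the optimal risk of reconstruction maps $\mathbf B\colon\mathbb Y\to\mathbb X$ are

$$E_{\mathbf B}(x,\delta)=\sup_{\|\mathbf Ax-y\|\le\delta}\|\mathbf B(y)-x\|,\qquad r(\mathbf B,\delta)=\int E_{\mathbf B}(x,\delta)^2d\mu(x),\qquad r_*(\delta)=\inf_{\mathbf B}r(\mathbf B,\delta). \tag{1.2}$$

This is the robust risk of [15] without additional random noise. The infimum runs over all maps. Thus $r_*$ is a lower bound for every method, including end-to-end networks that are retrained for each $\delta$ with full knowledge of $\mu$.

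### 1.1 Morozov regularization

For a regularizer $\mathcal R\colon\mathbb X\to[0,\infty]$, Morozov regularization, also called the residual method [10, 14], returns an element of

$$\mathcal M_{\mathcal R}(y,\delta)=\operatorname{arg\,min}\{\mathcal R(z)\mid \|\mathbf Az-y\|\le\delta\}. \tag{1.3}$$

We charge the method for its worst minimizer:

$$E_{\mathcal R}(x,\delta)=\sup\{\|z-x\|\mid \|\mathbf Ax-y\|\le\delta,\ z\in\mathcal M_{\mathcal R}(y,\delta)\},\qquad r(\mathcal R,\delta)=\int E_{\mathcal R}(x,\delta)^2d\mu(x).$$

If one of these sets of minimizers is empty, we put $E_{\mathcal R}(x,\delta)=\infty$. If $\mathcal R$ is infinite on the whole feasible set, all feasible points count as minimizers.

Problem (1.3) has no parameter to tune. It uses $\mathcal R$ only to rank signals, so a fixed regularizer imposes the same ranking at all noise levels.

### 1.2 Learned regularizers and the noise level

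Haltmeier, Kowar and Tiefenthaler [13] combined (1.3) with non-convex network regularizers in the spirit of NETT [17]. A distinguishing feature of their method is that the regularizer may be retrained for every noise level. They prove convergence as $\delta\to0$, assuming that the trained networks converge and, for norm convergence, that the limiting regularizer is totally nonlinear. They leave open how training can guarantee these properties. In their experiments, training at the wrong noise level costs little.

This raises three questions. How accurate can Morozov regularization be? What is gained by letting the regularizer depend on the noise? Can a training procedure come with a guarantee? Write

$$\Lambda(\varepsilon)=\varepsilon^{-1}\log(2/\varepsilon).$$

A short argument shows that the best noise-dependent regularizers are within a factor $4$ of $r_*$ (Lemma 2.3). Our main results concern a single regularizer.

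- **Optimality.** For all $\mathbf A$, $\mu$ and $\varepsilon\in(0,1]$ there is one $\mathcal R$ with $r(\mathcal R,\delta)\le C\Lambda(\varepsilon)\,r_*((1+\varepsilon)\delta)$ for all $\delta\in(0,1]$, where $C$ is an absolute constant (Theorem 2.6). In particular, it attains every Hölder or logarithmic rate that any method attains.
- **Sharpness.** The factor $\Lambda(\varepsilon)$ cannot be improved, even for invertible diagonal matrices (Theorem 2.8).
- **Equal noise levels.** A bound $O(\varphi(r_*(\delta)))$ is available for all problems if and only if $\int_0^1dt/\varphi(t)<\infty$ (Theorem 2.9). Thus, when $r_*\to0$, the order $r_*\log^{s}(1/r_*)$ is always attainable for $s>1$, but not for $s=1$.
- **Training.** An explicit regularizer built from $O(\log N)$ trained networks competes with the best network at each noise level (Theorem 2.10). With ReLU networks it competes with $r_*$ as $N\to\infty$ (Theorem 3.1).

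For the worst-case error over a fixed set of signals, the near-optimality of data-consistent solutions is classical [14, 19]; see [8] for recent accuracy bounds. Bourrier et al. [6] show that decoders with and without knowledge of $\delta$ satisfy the same uniform instance optimality bounds, up to constants. For the risk (1.2) there is an additional difficulty. An optimal method gives up accuracy on some signals in favor of others, and this choice changes with $\delta$.

Under random noise, the best quadratic regularizer does not depend on the noise [1], but it competes only with affine estimators. Under Gaussian noise, the posterior mean is a penalized least squares estimator with a noise-dependent penalty [11, 12]. The work closest to our question is that of Liu [18]. It shows that, for a compactly supported prior other than a point mass, no single penalty weighted by the variance reproduces the posterior mean at two variances. This gives a positive excess risk, but does not determine the order of the loss. Noise-conditioned regularizers are used in practice [9], and noise mismatch in Tikhonov regularization is analyzed in [4]. We know of no earlier bounds, upper or lower, on the order of the loss of one Morozov regularizer against all methods for general distributions.

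### 1.3 Outline

Section 2 contains the construction of the regularizer (Section 2.1), the lower bounds and the integral criterion (Section 2.2), and the training strategy (Section 2.3). Section 3 applies the results to ReLU networks, and Section 4 gives a summary.

## 2 Theory

Integrals of non-measurable functions are upper integrals, that is, infima over Borel majorants. The function $r_*$ is finite and nondecreasing. The letter $C$ denotes absolute constants. The range $\delta\le1$ can be replaced by any bounded range by rescaling $\mathbf A$.

We call $\mathcal R$ *admissible* if it is proper, coercive and weakly sequentially lower semicontinuous. By the direct method, (1.3) then has a minimizer whenever it is feasible. A proper functional with compact sublevel sets is admissible.

### 2.1 Convergence analysis

We begin with a single noise level.

**Lemma 2.1 (Admissible majorants).** *Let $G\colon\mathbb X\to[0,\infty]$ be Borel and $\mu$-integrable, and let $\tau>0$. There is an admissible $\mathcal R\ge G$ with $\int\mathcal R\,d\mu\le\int G\,d\mu+\tau$.*

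*Proof.* By Lusin's theorem there are increasing compact sets $K_n\subseteq\{G<\infty\}$, $n\ge0$, on which $G$ is continuous and for which $\sum_n\mu(\mathbb X\setminus K_n)\le\tau$. Put $\mathcal R=G+\sum_n\mathbb 1_{\mathbb X\setminus K_n}$. The sublevel set $\{\mathcal R\le t\}=\bigcup_{n\le t}\{x\in K_n\mid G(x)\le t-n\}$ is compact. ∎

**Definition 2.2 (Covers).** Two signals $x,x'$ are *$\delta$-confusable* if $\|\mathbf A(x-x')\|\le2\delta$. A Borel function $g\colon\mathbb X\to[0,\infty]$ is a *$\delta$-cover* if $\|x-x'\|\le g(x)+g(x')$ for all such pairs.

Similar pairwise constraints appear in adversarial classification [5]. The next lemma adapts the factor-two argument of optimal recovery [19].

**Lemma 2.3 (Noise-dependent regularizers).** *Let $c(\delta)$ be the infimum of $\int g^2d\mu$ over all $\delta$-covers. Then*

$$c(\delta)\le r_*(\delta)\le\inf_{\mathcal R\ \mathrm{admissible}}r(\mathcal R,\delta)\le4c(\delta).$$

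*Proof.* Confusable signals share the data $\mathbf A(x+x')/2$. Hence every Borel majorant of $E_{\mathbf B}(\cdot,\delta)$ is a cover, which gives the first inequality. The second follows by selecting minimizers in (1.3). Now let $g$ be a square integrable cover and take $\mathcal R\ge g^2$ from Lemma 2.1. If $x$ is feasible and $z$ is a minimizer, then $\|z-x\|\le g(z)+g(x)\le2\mathcal R(x)^{1/2}$. Squaring and integrating gives the last inequality. ∎

We now merge reconstruction maps for different noise levels into one functional. Fix $\varepsilon\in(0,1]$ and put

$$q=\sqrt{1+\varepsilon},\qquad\gamma=q-1,\qquad L=\lceil4\gamma^{-1}\log(2/\gamma)\rceil,\qquad t_i=q^{-i}\quad(i\ge0). \tag{2.1}$$

Since $\varepsilon/3\le\gamma\le1/2$, we have $12\le L\le C\Lambda(\varepsilon)$.

**Assumption 2.4.** Let $K\in\{0,1,\dots,\infty\}$.

- **(A1)** $0<\rho_{k+1}\le\rho_k/4$ for all $k\ge0$.
- **(A2)** $(\delta_k)_{0\le k<K}$ is a strictly decreasing sequence of grid points $t_i$.
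- **(A3)** The maps $\mathbf B_k\colon\mathbb Y\to\mathbb X$ satisfy $r(\mathbf B_k,q\delta_k)\le\rho_k$ for $k<K$.
- **(A4)** The linear operators $\mathbf T_k$ on $\mathbb X$ satisfy $\|\mathbf T_k\|\le1$ and $\int\|\mathbf T_kx\|^2d\mu\le\rho_k$ for all $k\ge0$.

Let $\chi_k$ equal $1$ on $[0,\delta_k]$, vanish on $[q\delta_k,\infty)$ and be affine in between. Define

$$\mathcal F_k(z)=\sup_{v\in\mathbb Y}\chi_k(\|\mathbf Az-v\|)\,\|\mathbf B_k(v)-z\|^2 \tag{2.2}$$

for $k<K$, and $\mathcal F_k=0$ for $k\ge K$. Our regularizer is

$$\mathcal R(z)=\sum_{k\ge0}\lambda_k\bigl(\mathcal F_k(z)+\|\mathbf T_kz\|^2\bigr),\qquad\lambda_k=\frac{e^{-k/L}}{\rho_k}. \tag{2.3}$$

It ranks a signal by how well it is reconstructed from its own noisy data. Such weighted sums of errors over scales are familiar from approximation spaces [7]. The quadratic terms serve only to ensure admissibility.

At noise level $\delta_k$, the terms with $j$ much smaller than $k$ can be far larger than the relevant term $j=k$. The next proof shows that they nearly cancel when two feasible signals are compared.

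**Lemma 2.5 (Error estimate).** *Under Assumption 2.4, the functional (2.3) is $\mu$-integrable. For every $k<K$ there is a Borel function $H_k$ with $\int H_k^2d\mu\le40L\rho_k$ such that*

$$\mathcal R(z)\le\mathcal R(x),\quad\|\mathbf Ax-y\|\le\delta_k,\quad\|\mathbf Az-y\|\le\delta_k\quad\Longrightarrow\quad\|z-x\|\le H_k(x).$$

*Proof.* Put $E_j=E_{\mathbf B_j}(\cdot,q\delta_j)$ for $j<K$, and $E_j=0$ otherwise. Choose Borel functions $g_j\ge0$ with $g_j^2\ge E_j^2+\|\mathbf T_j\cdot\|^2$ and $\int g_j^2d\mu\le2\rho_j$. Then $\mathcal G_j:=\mathcal F_j+\|\mathbf T_j\cdot\|^2\le g_j^2$. Hence $\mathcal R\le\sum_j\lambda_jg_j^2$, and this sum is integrable. On the null set where it diverges, put $H_k=\infty$.

Let $x$ lie outside this null set, let $y,z$ be as in the statement, and write $\ell=\|z-x\|$. Below, $g_j$ and $E_j$ are evaluated at $x$. Taking $v=y$ in (2.2) gives

$$\mathcal G_k(z)\ge\|\mathbf B_k(y)-z\|^2\ge\ell^2-2\ell g_k. \tag{2.4}$$

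Let $j<k$. The function $\chi_j$ has Lipschitz constant $1/(\gamma\delta_j)$, and $\|\mathbf A(z-x)\|\le2\delta_k$. By (A2),

$$\bigl|\chi_j(\|\mathbf Az-v\|)-\chi_j(\|\mathbf Ax-v\|)\bigr|\le\beta_{k-j},\qquad\beta_n:=\min\{1,2\gamma^{-1}q^{-n}\}.$$

If $\chi_j(\|\mathbf Ax-v\|)>0$, then $b:=\|\mathbf B_j(v)-x\|\le E_j$. Using $\|\mathbf B_j(v)-z\|^2\ge b^2-2b\ell$, we obtain

$$\mathcal F_j(z)\ge\chi_j(\|\mathbf Ax-v\|)\,b^2-\beta_{k-j}E_j^2-2\ell E_j.$$

Take the supremum over these $v$ and add the inequality $\|\mathbf T_jz\|^2\ge\|\mathbf T_jx\|^2-2\ell\|\mathbf T_jx\|$. As $2\sqrt2\le3$, this yields

$$\mathcal G_j(z)\ge\mathcal G_j(x)-\beta_{k-j}g_j^2-3\ell g_j. \tag{2.5}$$

For $j>k$ we use $\mathcal G_j(z)\ge0$. Inserting these bounds into $\mathcal R(z)\le\mathcal R(x)<\infty$ gives $\ell^2\le3\ell U+V$, where

$$U=\sum_{j\le k}\frac{\lambda_j}{\lambda_k}g_j,\qquad V=\sum_{j\ge k}\frac{\lambda_j}{\lambda_k}g_j^2+\sum_{j<k}\frac{\lambda_j}{\lambda_k}\beta_{k-j}g_j^2.$$

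Therefore $\ell^2\le9U^2+2V=:H_k(x)^2$.

It remains to integrate. By (A1) and Minkowski's inequality,

$$\|U\|_{L^2(\mu)}\le\sqrt{2\rho_k}\sum_{n\ge0}e^{n/L}2^{-n}\le3\sqrt{2\rho_k}.$$

Next, $\log q\ge\gamma/2$ and $1/L\le\gamma/4$. By the choice of $L$,

$$\sum_{n>L}e^{n/L}\beta_n\le\frac2\gamma\sum_{n>L}e^{-n\gamma/4}\le\frac{8}{\gamma^2}e^{-L\gamma/4}\le\frac4\gamma\le L.$$

Consequently

$$\int V\,d\mu\le2\rho_k\Bigl(\sum_{n\ge0}e^{-n/L}+\sum_{n\ge1}e^{n/L}\beta_n\Bigr)\le2\rho_k(L+1+eL+L)\le10L\rho_k.$$

Thus $\int H_k^2d\mu\le(162+20L)\rho_k\le40L\rho_k$. ∎

To obtain (A1) and (A2) we use a doubling rule, which we call *thinning*. Let $u_0\ge u_1\ge\dots$ be a finite or infinite sequence of positive numbers. Put $i_0=0$, and let $i_{k+1}$ be the first index $i>i_k$ with $u_i\le u_{i_k}/4$, as long as there is one. Set $\delta_k=t_{i_k}$ and $\rho_k=u_{i_k}$. If only $K<\infty$ indices are selected, continue with $\rho_{k+1}=\rho_k/4$. For every $i$, the last $k$ with $i_k\le i$ satisfies

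$$t_i\le\delta_k\qquad\text{and}\qquad\rho_k\le4u_i. \tag{2.6}$$

**Theorem 2.6 (One regularizer for all noise levels).** *For all $\mathbf A$, $\mu$ and $\varepsilon\in(0,1]$ there is an admissible regularizer $\mathcal R$ such that*

$$r(\mathcal R,\delta)\le C\Lambda(\varepsilon)\,r_*((1+\varepsilon)\delta)\qquad\text{for all }\delta\in(0,1]. \tag{2.7}$$

*If $r_*(\delta)\to0$ as $\delta\to0$, then also $E_{\mathcal R}(x,\delta)\to0$ for $\mu$-almost every $x$.*

*Proof.* Apply thinning to the positive terms of $u_i=2r_*(qt_i)$. If there are none, take $K=0$ and $\rho_k=4^{-k}$. The definition of $r_*$ provides maps satisfying (A3). Let $\mathbf T_0$ be a small positive multiple of the identity. For $k\ge1$, let $\mathbf T_k$ be the orthogonal projection onto the orthogonal complement of a finite-dimensional subspace. By dominated convergence these operators can be chosen to satisfy (A4).

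Let $\mathcal R_0$ be the functional (2.3). Put $\mathcal R=\mathcal R_0$ on $D=\operatorname{supp}\mu$ and $\mathcal R=\infty$ elsewhere. Then $\mathcal R$ is finite almost everywhere. Each $\mathcal F_k$ is a supremum of continuous functions, so the sets $\{\mathcal R\le t\}$ are closed. They are bounded because of $\mathbf T_0$. On them, $\|\mathbf T_kz\|^2\le t/\lambda_k\to0$ uniformly. Hence they are compact, and $\mathcal R$ is admissible.

Let $\delta\in(0,1]$ and choose $i$ with $t_i/q<\delta\le t_i$. If $x$ is feasible and $\mathcal R(x)<\infty$, every minimizer $z$ lies in $D$ and satisfies $\mathcal R_0(z)\le\mathcal R_0(x)$. If $u_i>0$, then (2.6) and Lemma 2.5 give

$$r(\mathcal R,\delta)\le160Lu_i\le320L\,r_*(q^2\delta).$$

Suppose that $u_i=0$. Then distinct points $x,x'\in D$ satisfy $\|\mathbf A(x-x')\|\ge2qt_i$. Otherwise, fixed small neighborhoods of $x$ and $x'$ would share the data $\mathbf A(x+x')/2$ at noise level $qt_i$. Both have positive measure, and every map would have error at least $\|x-x'\|/4$ on one of them, contradicting $r_*(qt_i)=0$. Thus each feasible set contains at most one point of $D$, and $E_{\mathcal R}(x,\delta)=0$ whenever $\mathcal R(x)<\infty$. This proves (2.7).

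Finally, let $r_*(\delta)\to0$. If some $u_i$ vanishes, the last claim has just been shown. Otherwise $K=\infty$ and $\sum_k\int H_k^2d\mu<\infty$, so $H_k\to0$ almost everywhere. Moreover, $E_{\mathcal R}(x,\delta)\le H_k(x)$ whenever $\delta\le\delta_k$ and $\mathcal R(x)<\infty$. ∎

Take $\varepsilon=1$. Whenever some method has risk at most $\psi(\delta)$, with $\psi(2\delta)=O(\psi(\delta))$, the theorem gives $r(\mathcal R,\delta)=O(\psi(\delta))$. The convergence is in norm and requires neither a source condition nor total nonlinearity.

### 2.2 The price of a fixed regularizer

Our lower bounds hold for all functionals $\mathcal R\colon\mathbb X\to[0,\infty]$, and hence for every architecture and training method. They rest on finite problems in which different noise levels call for incompatible rankings. The underlying graph is the mod 2 homology cover of a complete graph with doubled edges. Such covers were used in metric geometry in [2].

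**Construction.** Let $J$ be a finite set of integers, let $(p_m)_{m\in J}$ be a probability vector with $0<p_m\le1/2$, and let $\ell_m,d_m>0$. Put $d=\min_md_m$ and $\Gamma=\{(c,m)\in J^2\mid c\ne m\}$. Let $(b_c)$ be the standard basis of $\mathbb F_2^J$, fix $o\in J$, and define

$$\partial\omega=\sum_{(c,m)\in\Gamma}\omega(c,m)(b_c+b_m),\qquad S_c=\{\omega\in\mathbb F_2^\Gamma\mid\partial\omega=b_o+b_c\},\qquad S=\bigcup_{c\in J}S_c.$$

The sets $S_c$ are nonempty, and they are distinct cosets of $\ker\partial$. In particular they have equal size. Let $\mu$ distribute the mass $p_c$ uniformly over $S_c$.

Choose unit vectors $v_0,v_1\in\mathbb R^2$ with $\langle v_0,v_1\rangle=1/2$. Put $\mathbb X_m=\bigotimes_{c\ne m}\mathbb R^2$ and $\mathbb X=\mathbb Y=\bigoplus_m\mathbb X_m$. Let $\mathbf A$ act on $\mathbb X_m$ as multiplication by $d_m/\ell_m$. We identify $\omega\in S$ with the signal

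$$x=\Bigl(\ell_m\bigotimes_{c\ne m}v_{\omega(c,m)}\Bigr)_{m\in J}.$$

If $x,x'\in S$ differ in $n_m$ of the entries $(\cdot,m)$, then

$$\|x-x'\|^2=\sum_m\ell_m^2(2-2^{1-n_m}),\qquad\|\mathbf A(x-x')\|^2=\sum_md_m^2(2-2^{1-n_m}). \tag{2.8}$$

Call $\{x,x'\}\subseteq S$ an *$m$-edge* if the two signals differ in exactly one entry and this entry has the form $(c,m)$. For $x\in S_c$ and $m\ne c$, let $x^{(m)}\in S_m$ be obtained by flipping the entry $(c,m)$.

**Lemma 2.7 (Incompatible rankings).**

*(a) Every $m$-edge $\{x,x'\}$ meets $S_m$ and has $\|x'-x\|=\ell_m$. The vector $\xi=\mathbf A(x'-x)$ has norm $d_m$, and*

$$\|z-x\|\ge\ell_md_m^{-2}\langle\mathbf A(z-x),\xi\rangle\qquad\text{for all }z\in\mathbb X. \tag{2.9}$$

*(b) Every other pair with $n_m\ge1$ satisfies $\|\mathbf A(x-x')\|^2\ge d_m^2+d^2/2$.*

*(c) For every $V\colon S\to[0,\infty]$ there is $m\in J$ such that $W_m=\{x\in S\setminus S_m\mid V(x^{(m)})\le V(x)\}$ has measure at least $1/8$.*

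*Proof.* If signals in $S_a$ and $S_{a'}$ differ only in $(c,m)$, then $b_a+b_{a'}=b_c+b_m$, so $\{a,a'\}=\{c,m\}$. The norms in (a) and the bound (b) follow from (2.8). Since $\xi\in\mathbb X_m$, we have $\|\mathbf A^*\xi\|=d_m^2/\ell_m$, which gives (2.9).

For (c), fix $c<m$. Map $x\in S_c$ to $x^{(m)}$ and $x\in S_m$ to $x^{(c)}$. This map alternately flips the entries $(c,m)$ and $(m,c)$, so it splits $S_c\cup S_m$ into $|S_o|/2$ cycles of length four. The function $V$ cannot increase strictly around a cycle. Each cycle therefore contains a point of $S_c\cap W_m$ or of $S_m\cap W_c$. This point contributes $p_cp_m/|S_o|$ to $\sum_jp_j\mu(W_j)$. Hence

$$\sum_jp_j\mu(W_j)\ge\frac12\sum_{c<m}p_cp_m=\frac14\Bigl(1-\sum_mp_m^2\Bigr)\ge\frac18.\qquad∎$$

Below we specify covers only on the atoms of $\mu$ and extend them by $\infty$. Lemma 2.7 does not yet give a lower bound, because minimizers need not lie in $S$. The main step is to show that points outside $S$ cannot help without harming the reconstruction at a smaller noise level.

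**Theorem 2.8 (Sharpness).** *For every $\varepsilon\in(0,1/20]$ there are an invertible diagonal matrix $\mathbf A$ and a finitely supported $\mu$ with the following property. If $\mathcal R\colon\mathbb X\to[0,\infty]$ and $P<\infty$ satisfy*

$$r(\mathcal R,\delta)\le P\,r_*((1+\varepsilon)\delta)\qquad\text{for all }\delta\in(0,1], \tag{2.10}$$

*then $P\ge10^{-4}\Lambda(\varepsilon)$.*

*Proof.* Use the construction with

$$M=\Bigl\lfloor\frac{\log(1/\varepsilon)}{8\varepsilon}\Bigr\rfloor,\qquad J=\{1,\dots,M\},\qquad p_m=\frac1M,\qquad d_m=(1+\varepsilon)^{-2m}.$$

Then $M\ge7$, $M\ge\Lambda(\varepsilon)/12$ and $d\ge\varepsilon^{1/4}$. In particular, $d\ge4\varepsilon$ and $d^2/2>2\varepsilon+\varepsilon^2$. Each signal has mass $\nu=1/|S|$. Choose $\ell_M,\dots,\ell_1$ successively so that $\tau_m=2\sum_{j>m}\ell_j^2$ satisfies

$$4M\tau_m<\nu d^4\ell_m^2/64. \tag{2.11}$$

*Step 1: The optimal risk.* If $2t<d_m$, then $t$-confusable signals have $n_j=0$ for all $j\le m$. Hence the constant $\sqrt{\tau_m}$ is a $t$-cover. If $2t=(1+\varepsilon)d_m$, then $2t<d_j$ for $j<m$, and $4t^2<d_m^2+d^2/2$. By Lemma 2.7, every $t$-confusable pair is then an $m$-edge or has $n_j=0$ for all $j\le m$. Hence $(\ell_m^2\mathbb 1_{S_m}+\tau_m)^{1/2}$ is a $t$-cover. Lemma 2.3 and (2.11) give

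$$r_*(t)\le4\tau_m\quad\text{for }2t<d_m,\qquad r_*\bigl((1+\varepsilon)d_m/2\bigr)\le5\ell_m^2/M. \tag{2.12}$$

*Step 2: Exact recovery at small noise.* Assume (2.10). We may suppose $P\le M$. Since the risks are finite, all problems (1.3) considered below have minimizers. We use the following observation. If $x$ and $z\ne x$ are feasible and $\mathcal R(z)\le\mathcal R(x)$, then there is a minimizer different from $x$.

As $\tau_M=0$, (2.10) and (2.12) imply $r(\mathcal R,d/4)=0$. Applying the observation to the data $\mathbf A(x+z)/2$ shows that

$$x\in S,\quad z\ne x,\quad\mathcal R(z)\le\mathcal R(x)\quad\Longrightarrow\quad\|\mathbf A(z-x)\|>d/2. \tag{2.13}$$

*Step 3: A wrong ranking causes a large error.* Let $x\in S\setminus S_m$ satisfy $\mathcal R(x^{(m)})\le\mathcal R(x)$, and put $\xi=\mathbf A(x^{(m)}-x)$. For $h\in\mathbb Y\setminus\{0\}$, let $(\mathrm P_h)$ be problem (1.3) with data $\mathbf Ax+h/2$ and noise level $\|h\|/2$. A point $z$ is feasible for $(\mathrm P_h)$ exactly when $w=\mathbf A(z-x)$ satisfies $\|w\|^2\le\langle w,h\rangle$.

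Both $x$ and $x^{(m)}$ are feasible for $(\mathrm P_\xi)$, so this problem has a minimizer $z\ne x$. We claim that $w=\mathbf A(z-x)$ satisfies $\langle w,\xi\rangle\ge d_m^2/4$.

Suppose not. Then $0<\|w\|<d_m/2$. The vector $h=(1-2\varepsilon)\xi+2\varepsilon w$ satisfies

$$\|w\|^2\le\langle w,h\rangle,\qquad0<\|h\|\le(1-\varepsilon)d_m.$$

Thus $z$ is feasible for $(\mathrm P_h)$, which therefore has a minimizer $z'\ne x$. By (2.13), the vector $w'=\mathbf A(z'-x)$ has $\|w'\|>d/2\ge2\varepsilon$. Feasibility and $\|w\|\le1/2$ give

$$\|w'\|^2\le(1-2\varepsilon)\langle w',\xi\rangle+\varepsilon\|w'\|\le(1-2\varepsilon)\langle w',\xi\rangle+\tfrac12\|w'\|^2.$$

Hence $\langle w',\xi\rangle\ge d^2/8$, and (2.9) yields $\|z'-x\|\ge\ell_md^2/8$. Since $(1+\varepsilon)\|h\|<d_m$, (2.10) and (2.12) imply

$$\nu d^4\ell_m^2/64\le r(\mathcal R,\|h\|/2)\le4M\tau_m.$$

This contradicts (2.11) and proves the claim. By (2.9), $E_{\mathcal R}(x,d_m/2)\ge\ell_m/4$.

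*Step 4: Conclusion.* Lemma 2.7(c) with $V=\mathcal R$ and Step 3 provide an $m$ with $r(\mathcal R,d_m/2)\ge\ell_m^2/128$. Comparing with (2.12) gives $P\ge M/640\ge10^{-4}\Lambda(\varepsilon)$. ∎

We next compare Morozov regularization with the best method at the same noise level.

**Theorem 2.9 (Integral criterion).** *Let $\varphi\colon[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$.*

*(a) If $\int_0^1dt/\varphi(t)<\infty$, then for all $\mathbf A$ and $\mu$ there are an admissible $\mathcal R$ and $P<\infty$ with $r(\mathcal R,\delta)\le P\varphi(r_*(\delta))$ for all $\delta\in(0,1]$.*

*(b) If $\int_0^1dt/\varphi(t)=\infty$, then there are a compact injective operator $\mathbf A$ and a compactly supported $\mu$ such that $0<r_*(\delta)\to0$ as $\delta\to0$ and*

$$\limsup_{\delta\to0}\frac{r(\mathcal R,\delta)}{\varphi(r_*(\delta))}=\infty\qquad\text{for every }\mathcal R\colon\mathbb X\to[0,\infty].$$

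*Proof.* Put $a_k=2^{-k}/\varphi(2^{-k})$. The integral converges if and only if $\sum_{k\ge1}a_k$ converges. Concavity gives $\varphi(st)\le s\varphi(t)$ for $s\ge1$, and $a_k\le1$ for $k\ge0$.

*Part (a).* Suppose that $r_*\le t$ on a nonempty set $I\subseteq(0,1]$. We first find one function $g$ with $\int g^2d\mu\le t$ that is a $\delta$-cover for all $\delta\in I$. Choose a nondecreasing sequence $s_n\in I$ that eventually dominates each element of $I$. By Lemma 2.3 there are $s_n$-covers $f_n$ with $\int f_n^2d\mu\le t+1/n$. By weak compactness and Mazur's lemma, suitable convex combinations $\tilde f_n$ of $f_n,f_{n+1},\dots$ converge in $L^2(\mu)$ and almost everywhere. The pointwise limit superior $g=\limsup_n\tilde f_n$ has the required properties.

Apply this to the sets $I_k=\{\delta\in(0,1]\mid2^{-k-1}<r_*(\delta)\le2^{-k}\}$, $k\in\mathbb Z$, and to $I_\infty=\{\delta\in(0,1]\mid r_*(\delta)=0\}$. Denote the resulting functions by $g_k$ and $g_\infty$, taking zero for empty sets. Define

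$$G=\sum_{k\in\mathbb Z}\frac{g_k^2}{\varphi(2^{-k})}\quad\text{on }\{g_\infty=0\},\qquad G=\infty\quad\text{elsewhere}.$$

Only finitely many $I_k$ with $k\le0$ are nonempty, so $G$ is integrable. Take an integrable admissible $\mathcal R\ge G$ from Lemma 2.1. Let $x$ be feasible with $\mathcal R(x)<\infty$, and let $z$ be a minimizer. For $\delta\in I_k$,

$$\|z-x\|^2\le(g_k(z)+g_k(x))^2\le4\varphi(2^{-k})\mathcal R(x)\le8\varphi(r_*(\delta))\mathcal R(x).$$

For $\delta\in I_\infty$ we have $\|z-x\|\le g_\infty(z)+g_\infty(x)=0$. This proves (a) with $P=8\int\mathcal R\,d\mu$.

*Part (b), construction.* Let $I=\{k\ge1\mid a_k\ge k^{-2}\}$. Then $\sum_Ia_k=\infty$, while $\sum_I\varphi(2^{-k})\le\sum_kk^22^{-k}<\infty$. We recursively choose disjoint finite sets $J_n\subseteq I$, $n\ge1$, with $s_n=\sum_{J_n}a_k\in[2n,2n+1]$. Block $n$ is the problem $(\mathbf A_n,\mu_n)$ constructed above with $J=J_n$ and

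$$p_k=a_k/s_n,\qquad\ell_k^2=2^ns_n\varphi(2^{-k}),\qquad d_k\in(D_n,1.1D_n).$$

Here $d_k$ is strictly decreasing in $k\in J_n$. The number $D_n>0$ is chosen so that $D_n\le D_{n-1}/2$ and $\|\mathbf A_n\|\le1/n$, with $D_0=1$. For $k\in J_n$, choose $\delta_k$ with $d_k<2\delta_k<1.1D_n$ and $2\delta_k<d_j$ for all $j\in J_n$ with $j<k$. Put $\kappa_n=\min_{J_n}(\delta_k-d_k/2)$, and let $\nu_n$ be the smallest mass of an atom of $2^{-n}\mu_n$.

The number $\sigma_n=2^{-n}\int\|x\|^2d\mu_n=s_n\sum_{J_n}\varphi(2^{-k})$ is as small as we wish if $\min J_n$ is large. We can therefore arrange that $\tau_n=4\sum_{j>n}\sigma_j$ satisfies

$$\tau_n\le\min\{4^{-n},2^{-\max J_n}\},\qquad n\varphi(\tau_n)\le\nu_n\kappa_n^2. \tag{2.14}$$

On the orthogonal sum of the block spaces, put $\mathbf A=\bigoplus_n\mathbf A_n$ and $\mu=\sum_n2^{-n}\mu_n$. The operator is compact and injective, with $\|\mathbf A\|\le1$. The signals of block $n$ have squared norm $2^n\sigma_n\to0$, so $\mu$ has compact support.

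*Part (b), the optimal risk.* Signals of block $n$ satisfy $\|\mathbf Ax\|\ge\sqrt2D_n$. Let $2\delta\le1.1D_n$. By orthogonality and Lemma 2.7, two distinct $\delta$-confusable atoms either form an edge of block $n$ or both lie in later blocks. For $k\in J_n$ we thus obtain a $\delta_k$-cover by taking $g(x)=\|x\|$ on later blocks, $g=\ell_j$ on $S_j$ for $j\in J_n$ with $j\ge k$, and $g=0$ on all other atoms. At noise level $D_n/2$, only the later blocks are needed. Since $2^{-n}p_j\ell_j^2=2^{-j}$, Lemma 2.3 gives

$$r_*(\delta_k)\le8\cdot2^{-k}+\tau_n\le9\cdot2^{-k},\qquad r_*(D_n/2)\le\tau_n. \tag{2.15}$$

Hence $r_*(\delta)\to0$. Moreover $r_*>0$, since there are distinct confusable atoms at every noise level.

*Part (b), the lower bound.* Suppose that $r(\mathcal R,\delta)\le P\varphi(r_*(\delta))$ for all small $\delta$. Take $n\ge P$ so large that this holds for all $\delta\le D_n$. By (2.14) and (2.15), every signal $x$ of block $n$ has $E_{\mathcal R}(x,D_n/2)\le\kappa_n$.

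Choose $z_x\in\mathcal M_{\mathcal R}(\mathbf Ax,D_n)$. The ball of radius $D_n/2$ about $\mathbf A(x+z_x)/2$ contains $\mathbf Ax$ and $\mathbf Az_x$, and it lies in the ball of radius $D_n$ about $\mathbf Ax$. So $z_x$ is also a minimizer for the smaller ball, and $\|z_x-x\|\le\kappa_n$.

Apply Lemma 2.7(c) to $V(x)=\mathcal R(z_x)$. It gives $k\in J_n$ with $\mu(W_k)\ge2^{-n}/8$. For $x\in W_k$, put $x'=x^{(k)}$ and $\xi=\mathbf A(x'-x)$, and choose $z\in\mathcal M_{\mathcal R}(\mathbf Ax+\xi/2,\delta_k)$. Both $x$ and $z_{x'}$ are feasible for this problem, because $d_k/2+\kappa_n\le\delta_k$. Let $w=\mathbf A(z-x)$.

- If $\|w\|\le D_n$, then $\mathcal R(z_{x'})\le\mathcal R(z_x)\le\mathcal R(z)$. Thus $z_{x'}$ is a minimizer. Since $\kappa_n\le d_k/2\le\ell_k/2$, its distance from $x$ is at least $\ell_k/2$.
- If $\|w\|>D_n$, then $\|w-\xi/2\|\le\delta_k$ gives $\langle w,\xi\rangle\ge D_n^2-\delta_k^2\ge d_k^2/2$. By (2.9), which also holds in the orthogonal sum, $\|z-x\|\ge\ell_k/2$.

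In both cases $E_{\mathcal R}(x,\delta_k)\ge\ell_k/2$. With (2.15) we obtain

$$\frac n{16}\varphi(2^{-k})\le\frac{2^{-n}\ell_k^2}{32}\le r(\mathcal R,\delta_k)\le9P\varphi(2^{-k}).$$

This is false for large $n$. ∎

With $\varphi(t)=t$, part (b) gives one problem on which no fixed regularizer is order optimal. By Lemma 2.3, a noise-dependent family is order optimal on the same problem. The noise dependence introduced in [13] therefore strictly increases the power of Morozov regularization.

### 2.3 Training strategy

We now construct the regularizer from independent samples $x_1,\dots,x_N$ of $\mu$. Assume that $\mu$ is supported in the closed unit ball.

Let $(\mathbf B_\theta)_{\theta\in\Theta}$ be a countable family of continuous maps from $\mathbb Y$ into this ball. Assume that $\mathbf B_\theta=\mathbf B_\theta\circ\mathbf P_\theta$ for some finite-rank orthogonal projection $\mathbf P_\theta$. As in complexity regularization [3], fix numbers $|\theta|\ge0$ with $\sum_\theta e^{-|\theta|}\le1$. For example, $|\theta|$ may be the length of a prefix-free binary description of the network.

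Fix $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$. Use the notation (2.1) and put $s_\theta=|\theta|+\log(2(N+1)/\alpha)$. Training has three steps.

1. For $i=0,\dots,N$, let $\theta_i$ minimize
$$\mathcal L_i(\theta)=\frac2N\sum_{n=1}^N\sup_{\|\eta\|\le qt_i}\|\mathbf B_\theta(\mathbf Ax_n+\eta)-x_n\|^2+\frac{8s_\theta}N,$$
and put $u_i=\mathcal L_i(\theta_i)$.
2. Apply thinning to $u_0,\dots,u_N$ and set $\mathbf B_k=\mathbf B_{\theta_{i_k}}$.
3. Let $\mathcal R_N=\sum_{k<K}\lambda_k\mathcal F_k$, which is (2.3) with all $\mathbf T_k=0$.

The minimizers $\theta_i$ exist because $|\theta|$ has finite sublevel sets. The numbers $u_i$ are positive and nonincreasing.

**Theorem 2.10 (Oracle inequality).** *The regularizer $\mathcal R_N$ is finite and admissible, and it has at most $1+\log_4(N+1)$ terms. With probability at least $1-\alpha$, simultaneously for all $\delta\in[(1+\varepsilon)^{-N/2},1]$,*

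$$r(\mathcal R_N,\delta)\le C\Lambda(\varepsilon)\inf_{\theta\in\Theta}\Bigl(r(\mathbf B_\theta,(1+\varepsilon)\delta)+\frac{|\theta|+\log(2(N+1)/\alpha)}N\Bigr). \tag{2.16}$$

*Proof.* We have $(\|z\|-1)_+^2\le\mathcal F_k(z)\le(\|z\|+1)^2$, so $\mathcal R_N$ is finite and coercive. Let $\mathbf P$ be the projection belonging to $\mathbf B_k$. Since $\chi_k$ is nonincreasing,

$$\mathcal F_k(z)=\sup_{v\in\operatorname{ran}\mathbf P}\chi_k(\|\mathbf P\mathbf Az-v\|)\,\|\mathbf B_k(v)-z\|^2.$$

The first factor is weakly continuous in $z$, because $\mathbf P\mathbf A$ has finite rank. The second is weakly lower semicontinuous, and both are nonnegative. Thus $\mathcal R_N$ is admissible. With $s=\min_\theta s_\theta\ge1$ we have $8s/N\le u_i\le8+8s/N$. Hence $4^{K-1}\le N+1$.

Fix $i$ and $\theta$, and let $Z=E_{\mathbf B_\theta}(x,qt_i)^2/4$. This function is lower semicontinuous and takes values in $[0,1]$ on the unit ball. Let $m$ be its mean and $\hat m$ its sample mean. From $e^{-Z}\le1-Z/2$ and $e^Z\le1+2Z$ we obtain

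$$\mathbb E\,e^{N(m/2-\hat m)}\le1,\qquad\mathbb E\,e^{N(\hat m-2m)}\le1.$$

By Markov's inequality, $m\le2\hat m+2s_\theta/N$ and $\hat m\le2m+s_\theta/N$ hold outside an event of probability at most $2e^{-s_\theta}$. A union bound shows that, with probability at least $1-\alpha$,

$$r(\mathbf B_\theta,qt_i)\le\mathcal L_i(\theta)\le4r(\mathbf B_\theta,qt_i)+16s_\theta/N\qquad\text{for all }i,\theta. \tag{2.17}$$

On this event, the first inequality gives (A3), so Assumption 2.4 holds. For $\delta$ in the stated range, choose $i\le N$ with $t_i/q<\delta\le t_i$. Lemma 2.5 and (2.6) give $r(\mathcal R_N,\delta)\le160Lu_i$. The second inequality in (2.17) and $qt_i\le(1+\varepsilon)\delta$ now give (2.16). ∎

**Remark 2.11 (Relation to earlier training strategies).** For compact $\mathbf A$, one may take $\mathbf B_\theta$ to be a truncated SVD reconstruction followed by a network with values in the unit ball. The network then learns to correct perturbed signals of the kind proposed in [13]. Our strategy differs in using a penalized loss with worst-case perturbations, in evaluating the network residual at perturbed inputs, and in summing over noise levels. It requires no convergence or compatibility of the networks trained at different levels.

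## 3 Application

We apply Theorem 2.10 to a family that is rich enough to compete with all reconstruction maps. The measure $\mu$ is still supported in the unit ball.

**Network architecture.** Fix orthonormal bases of $\mathbb Y$ and $\mathbb X$. Let $\mathbf P_n$ and $\mathbf P_n'$ project onto the spans of their first $n$ elements, with the identity used once a finite basis is exhausted. Let $\boldsymbol\Pi$ be the metric projection onto the unit ball of $\mathbb X$. We take all maps

$$\mathbf B_\theta=\boldsymbol\Pi\circ\boldsymbol\Phi_\theta\circ\mathbf P_n,$$

where $n\ge1$ and $\boldsymbol\Phi_\theta\colon\operatorname{ran}\mathbf P_n\to\operatorname{ran}\mathbf P_n'$ is a ReLU network with rational parameters. Such networks approximate every continuous map between these spaces uniformly on compact sets. This follows from [16] by rounding the parameters.

**Theorem 3.1 (Asymptotic optimality of the trained regularizer).** *Train $\mathcal R_N$, $N\ge2$, with this family and $\alpha=N^{-2}$. Almost surely, for all $\delta\in(0,1]$,*

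$$\limsup_{N\to\infty}r(\mathcal R_N,\delta)\le C\Lambda(\varepsilon)\,r_*((1+2\varepsilon)\delta).$$

*Proof.* By the Borel–Cantelli lemma, almost surely (2.16) holds for all large $N$. It therefore suffices to show that $\inf_\theta r(\mathbf B_\theta,t)\le r(\mathbf B,t')$ for every map $\mathbf B$ and all $0<t<t'$.

Put $\tau=(t'-t)/2$. Cover the compact set $Z_n=\{v\in\operatorname{ran}\mathbf P_n\mid\|v\|\le\|\mathbf A\|+t\}$ by finitely many open balls of radius $\tau$ with centers $v_j$. Let $(\pi_j)$ be a subordinate continuous partition of unity on $Z_n$, and put

$$\boldsymbol\Psi_n(v)=\sum_j\pi_j(v)\,\mathbf P_n'\mathbf B(v_j).$$

Choose a network $\boldsymbol\Phi_{\theta(n)}$ within distance $1/n$ of $\boldsymbol\Psi_n$ on $Z_n$.

Fix $x$ with $\|x\|\le1$. For large $n$ we have $\|\mathbf Ax-\mathbf P_n\mathbf Ax\|\le\tau$. If $\|y-\mathbf Ax\|\le t$, then $\mathbf P_ny\in Z_n$, and every $j$ with $\pi_j(\mathbf P_ny)>0$ satisfies $\|v_j-\mathbf Ax\|\le t'$. Since $\boldsymbol\Pi$ is nonexpansive and fixes $x$,

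$$E_{\mathbf B_{\theta(n)}}(x,t)\le E_{\mathbf B}(x,t')+\|x-\mathbf P_n'x\|+1/n.$$

The left-hand side is at most $2$. The reverse Fatou lemma therefore gives $\limsup_nr(\mathbf B_{\theta(n)},t)\le r(\mathbf B,t')$. ∎

**Theory versus computation.** As in [13], the guarantees concern global minimizers of a non-convex problem. They also assume exact minimization of the training loss and exact evaluation of the suprema. We make no claim about the cost of these operations. The regularizers depend on the forward operator.

## 4 Summary

For every linear inverse problem and every signal distribution with finite second moment, Morozov regularization with one fixed regularizer competes with all reconstruction methods at all noise levels in a bounded range. If the competitor faces noise that is larger by a factor $1+\varepsilon$, the worst-case loss is of exact order $\varepsilon^{-1}\log(2/\varepsilon)$. At equal noise levels, the attainable bounds are characterized by an integral criterion, and noise-dependent regularizers are strictly stronger. For bounded signals, the regularizer can be trained from finitely many examples with an explicit guarantee.

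## References

[1] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *Adv. Neural Inf. Process. Syst.* 34, 2021.

[2] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22, 2012.

[3] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[4] A. Behrens, M. Iske, M. Jiang, P. Maass, S. Neumayer. A remark on an error analysis for classical and learned Tikhonov regularization schemes. arXiv:2604.00759, 2026.

[5] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *Adv. Neural Inf. Process. Syst.* 32, 2019.

[6] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inf. Theory* 60, 2014.

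[7] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[8] N. M. Gottschling, P. Campodonico, V. Antun, A. C. Hansen. On the existence of optimal multi-valued decoders and their accuracy bounds for ill-posed inverse problems. arXiv:2311.16898, 2023.

[9] A. Goujon, S. Neumayer, M. Unser. Learning weakly convex regularizers for convergent image-reconstruction algorithms. *SIAM J. Imaging Sci.* 17, 2024.

[10] M. Grasmair, M. Haltmeier, O. Scherzer. The residual method for regularizing ill-posed problems. *Appl. Math. Comput.* 218, 2011.

[11] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.

[12] R. Gribonval, P. Machart. Reconciling "priors" & "priors" without prejudice? *Adv. Neural Inf. Process. Syst.* 26, 2013.

[13] M. Haltmeier, R. Kowar, M. Tiefenthaler. Data-driven Morozov regularization of inverse problems. arXiv:2310.14290, 2023.

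[14] V. K. Ivanov, V. V. Vasin, V. P. Tanana. *Theory of Linear Ill-Posed Problems and its Applications*. VSP, 2002.

[15] A. Krainovic, M. Soltanolkotabi, R. Heckel. Learning provably robust estimators for inverse problems via jittering. arXiv:2307.12822, 2023.

[16] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[17] H. Li, J. Schwab, S. Antholzer, M. Haltmeier. NETT: solving inverse problems with deep neural networks. *Inverse Problems* 36, 2020.

[18] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[19] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.
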